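# REGENERATE CHAINS: SHARP BOUNDS ON THE ERROR OF ADAPTING AT REGENERATION TIMES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A regenerate chain revises its transition kernels at regeneration times, using only the states before the regeneration. Holden (1998) states that such a chain preserves its target $\pi$ and converges geometrically under a strong Doeblin condition. We show that this fails already on two states, and we determine what holds instead. Let the chain start in $\pi$, and let every kernel preserve $\pi$ and dominate $a\pi$. In Holden's class, the largest limiting error in the relative supremum norm is $(1-a)/(2a-1)$ for $a>1/2$ and is infinite otherwise. The largest error in total variation is also found exactly.

If the regenerations are the visits to a fixed state, the largest relative error is exactly $(1-a)/a^2$. As $a\to0$, the largest total variation error is then at distance of order $a^{2/3}$ from 1. The order becomes $a^{2/3}\log^{1/3}(1/a)$ if each tour uses a single kernel, and $(a\log(1/a))^{1/2}$ if the kernels are also reversible. For a fixed regeneration law and one kernel per tour, we characterise the families of kernels within which adaptation is always safe.

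**MATHEMATICS SUBJECT CLASSIFICATION** 65C05, 60J22, 60K05

**KEY WORDS** Adaptive chains, regeneration, strong Doeblin condition, Metropolis–Hastings, relative supremum norm, lower bounds.

## 1. Introduction

A Markov chain may lose its target if its kernel is chosen from its own history; see Roberts and Rosenthal (2007) and Andrieu and Thoms (2008). A classical remedy is to adapt only at regeneration times. Gilks et al. (1998), building on Mykland et al. (1995), prove consistency and a central limit theorem for the resulting averages. Brockwell and Kadane (2005) obtain the regenerations from visits to an artificial state. Holden (1998, Theorems 1 and 2) asserts more: the law of the state at a fixed time converges geometrically, at the rate given by the strong Doeblin condition.

Convergence of averages and convergence in law are different questions. Chimisov et al. (2018) give a chain, adapted at rare deterministic times, that has the first property but not the second. Brown and Rosenthal (2024) prove subgeometric lower bounds for adaptive chains, and Holden et al. (2009) obtain exact invariance for a class of adaptive independence samplers. These results do not use regeneration. We know of no earlier counterexample, or sharp bound, for the law of a chain that adapts only at regenerations.

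This paper finds how far that law can be from the target, in both norms used by Holden. The answer depends on how the regenerations are produced, so we treat five nested classes. We also show when the asserted invariance is true, and we compute the accumulated bias when the adaptation converges. The examples are in Section 8 and the matching bounds are proved in Section 9.

## 2. A motivating example

Let $\pi$ be uniform on $\{0,1\}$. The independence sampler that proposes $0$ with probability $\theta\le1/2$ changes state with probability $\theta$. Let every visit to $0$ be a regeneration. Choose $\theta=1/2$ after a regeneration at an odd time and $\theta=1/4$ after one at an even time, and keep $\theta$ until the next regeneration. Both kernels are reversible and dominate $\pi/2$.

The pair $(x_i,\theta_i)$ is a Markov chain with two alternating transition matrices. In each step, all pairs lead to one common pair with probability at least $1/4$. Hence $\Pr(x_n=0)$ has a limit $e$ along even $n$ and a limit $d$ along odd $n$.

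Split the event $x_n=1$ according to the last visit to $0$. The sum of $\theta(1-\theta)^{k-1}$ is $1/(2-\theta)$ over odd $k$ and $(1-\theta)/(2-\theta)$ over even $k$. This gives
$$1-e=\tfrac23d+\tfrac37e,\qquad 1-d=\tfrac47e+\tfrac13d .$$
Thus $e=7/16$ and $d=9/16$, and the chain does not converge.

Holden's argument uses that the present state is independent of the history before the last regeneration. This is true *given the time of that regeneration*. But that time is the length of the history, and it is not independent of the present state.

## 3. Definition of regenerate chains

Let $\pi$ be a probability measure on a standard Borel space $\Omega$, and let $\nu_2,\nu_3,\dots$ be given probability measures. The following is Holden's definition, written with kernels and started in $\pi$.

**Regenerate chain.**

1. Draw $x_1$ from $\pi$. Time 1 is a regeneration time.
2. At each regeneration time $t$, use $x_1,\dots,x_{t-1}$ to choose a *plan*. This is a sequence of kernels and nonnegative functions $(P_i,h_i)_{i\ge t}$ with
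$$P_i(x,\cdot)\ge h_i(x)\,\nu_{i+1}\qquad\text{for all }x. \tag{1}$$
The plan is in force until the next regeneration.
3. For each $i$, draw $x_{i+1}$ from $P_i(x_i,\cdot)$. Declare $i+1$ a regeneration time with probability equal to the density of $h_i(x_i)\nu_{i+1}$ with respect to $P_i(x_i,\cdot)$, evaluated at $x_{i+1}$.

Given a regeneration at $t\ge 2$ and the earlier history, $x_t$ has law $\nu_t$. The stretch from one regeneration to the next is a *tour*. Write $p_n$ for the law of $x_n$. Since $p_1=\pi$, this is the law that Holden calls $\phi_n$, and his assertion is that $p_n\equiv\pi$.

Each of the following classes is contained in the preceding one.

- **C1.** All regenerate chains.
- **C2.** The regeneration law is fixed: $\nu_i\equiv\nu$.
- **C3.** The regenerations after time 1 are exactly the visits to a fixed state $o$ with $\pi(o)>0$.
- **C4.** In addition there is *one kernel per tour*, that is, every plan is a constant sequence.
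- **C5.** In addition the kernels are reversible with respect to $\pi$.

Holden allows the kernel to vary within a tour. Gilks et al. (1998) use one kernel per tour. Class C5 covers Metropolis–Hastings kernels that are retuned at visits to a fixed state.

## 4. Main assumptions and results

Fix $0<a<1$. Every kernel is assumed to be *admissible*:
$$\pi P=\pi,\qquad P(x,\cdot)\ge a\pi\quad\text{for all }x. \tag{2}$$
The inequality is the strong Doeblin condition. It gives $P=a\pi+(1-a)Q$, where the kernel $Q$ preserves $\pi$. A step drawn from the first term is called a *reset*. Resets are used only in the analysis and need not be regenerations.

The errors are measured by
$$\|p\|_{\pi,\infty}=\operatorname*{ess\,sup}\Big|\frac{dp}{d\pi}-1\Big|,\qquad \|p-\pi\|_{T.V.}=\sup_A|p(A)-\pi(A)| .$$
For class C$k$ define the largest relative error and the smallest overlap,
$$R_k(a)=\sup\,\limsup_{n}\|p_n\|_{\pi,\infty},\qquad \omega_k(a)=\inf\,\liminf_n\big(1-\|p_n-\pi\|_{T.V.}\big).$$
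The supremum and infimum run over all state spaces, targets and chains in the class. Invariance would give $R_k=0$ and $\omega_k=1$. We write $\asymp$ for equality up to absolute constant factors.

**THEOREM 1** Every regenerate chain satisfies, for all $n$ and all measurable $A$,
$$a\pi(A)\le p_n(A)\le\Phi(\pi(A)),\qquad \Phi(s)=\sum_{j\ge0}a(1-a)^j\min\{1,2^js\}. \tag{3}$$
There is a single chain with reversible kernels that, for every $m\ge1$, attains the upper bound infinitely often on a set of measure $2^{-m}$. Consequently
$$R_1(a)=\begin{cases}\dfrac{1-a}{2a-1},&a>1/2,\\[2mm] \infty,&a\le1/2,\end{cases}\qquad\quad 1-\omega_1(a)=\max_{m\ge1}\sum_{k=1}^m2^{-k}(1-a)^{m+1-k}.$$
The maximum equals $(1-a)/2$ for $a\ge1/2$. As $a\to0$, $\omega_1(a)\sim a\log_2(1/a)$.

The factor $2^j$ appears because each step reveals one bit, namely whether a regeneration took place. Using one bit to double a density is the principle of Szilard's (1929) engine. Azar et al. (1996) study a related question for random walks with a controller.

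Fixing the regeneration law reduces this exponential growth to quadratic growth.

**THEOREM 2** For every $0<a<1$,
$$R_3(a)=R_4(a)=R_5(a)=\frac{1-a}{a^2}\ \le\ R_2(a)\ \le\ \frac3{a^2}.$$
As $a\to0$,
$$\omega_2(a)\asymp a^{2/3},\qquad \omega_3(a)\sim3\,(a^2/2)^{1/3}.$$

Thus, at a fixed state, neither constant plans nor reversibility helps in the relative supremum norm. Both help in total variation.

**THEOREM 3** As $a\to0$,
$$\omega_4(a)\asymp a^{2/3}\big(\log(1/a)\big)^{1/3},\qquad \omega_5(a)\asymp\big(a\log(1/a)\big)^{1/2}.$$
The second order is attained by independence samplers on two states.

The next result shows that failure does not require specially designed kernels.

**THEOREM 4** Fix $\nu$. Let $\mathcal P$ be a family of pairs $(P,h)$ with $P$ admissible, $P(x,\cdot)\ge h(x)\nu$ and $\pi(h)>0$. Consider the regenerate chains that use one pair from $\mathcal P$ per tour.

(i) If, for every $j\ge1$, the measure $\nu P^j$ is the same for all members of $\mathcal P$, then all these chains have $p_n\equiv\pi$.

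(ii) Otherwise one of these chains has $\limsup_n\|p_n-\pi\|_{T.V.}>0$. It uses two kernels and chooses between them from the starting time of the tour alone.

Condition (i) holds if $\nu=\pi$. No other $\nu$ that admits a pair with $\pi(h)>0$ is safe for all kernels. Indeed, $\pi(h)\nu\le\pi$, so both the kernel $\pi$ and the kernel $a\pi+(1-a)I$ dominate $a\pi(h)\nu$, and they violate (i) at $j=1$.

On a finite space, suppose that $\nu,\nu P,\nu P^2,\dots$ span all signed measures. Then (i) forces every kernel in the family to equal $P$.

## 5. Estimation results

With one kernel per tour, errors at different times largely cancel. For an admissible $P$, let
$$D_P(A)=\sum_{j\ge0}\big(\nu P^j(A)-\pi(A)\big)$$
be the total burn-in bias of the Markov chain started in $\nu$.

**THEOREM 5** Consider a chain in C2 with one kernel per tour. For all $m,L\ge1$,
$$\Big\|\frac1L\sum_{i=m}^{m+L-1}p_i-\pi\Big\|_{T.V.}\le\frac2{aL}. \tag{4}$$
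If $\sup_x\|P_i(x,\cdot)-P_\infty(x,\cdot)\|_{T.V.}\to0$ in probability for some possibly random kernel $P_\infty$, then
$$\sum_{i\ge1}\big(p_i(A)-\pi(A)\big)=E\,D_{P_\infty}(A)-D_{P_1}(A). \tag{5}$$

Inequality (4) reflects the consistency found by Gilks et al. (1998). Identity (5) shows that convergent adaptation also disturbs the target whenever its right side is nonzero. The accumulated bias depends only on the first and the limiting kernel, so it cannot be reduced by approaching the same limit more slowly.

## 6. Further discussion on the Doeblin condition

An unrestricted adaptive chain may choose its kernel from the present state. It still satisfies $p_n\ge a\pi$, but nothing better is true. Take $\pi$ uniform on $K$ points, and let $Q$ transpose the present state with a fixed state $b$. Then $p_n(b)\ge1-a$ for $n\ge2$. As $K\to\infty$, the overlap tends to $a$ and the relative error to infinity. Theorems 1–3 measure what regeneration gains over these values.

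Suppose now that step $i$ has its own constant $a_i$. Then *all chains in C1 converge in total variation if and only if $a_i\to1$*. Sufficiency follows from $p_{i+1}\ge a_i\pi$.

For necessity, take two equally likely states and regenerate at one of them. Use the kernel $\pi$ in step $i-1$. In step $i$, let $Q$ be the identity if $i$ is a regeneration time and the transposition otherwise. Then $\|p_{i+1}-\pi\|_{T.V.}=(1-a_i)/2$, and this can be repeated along any sparse sequence of times.

## 7. Practical advice

Reading the chain at predetermined times is not justified by regeneration alone. In Section 2, the frequency of state $0$ at even times tends to $7/16$. With a fixed regeneration law and one kernel per tour, (4) shows that it is safe to read the chain at an independent uniform time in a window much longer than $1/a$.

Our nonconvergent examples do not have diminishing adaptation. Under (2), diminishing adaptation gives convergence in total variation whether or not regenerations are used (Roberts and Rosenthal 2007).

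The laws $\nu_i$ in (1) do not depend on the history. If one may choose a new $\nu$ at a regeneration and redraw the state from it, even (3) fails. On a finite space, use the kernel $\pi$ throughout, regenerate from $\nu=\pi$ in every step before time $n$, and choose a point mass for $\nu$ at time $n$.

## 8. Some examples

Kernels are specified through $Q$, with $P=a\pi+(1-a)Q$. Write $\Lambda=\log(1/a)$.

**Example 1 (class C1).** Let $\pi$ be uniform on $[0,1)$. Put $B_k=[0,2^{-k})$ and $B_k'=B_{k-1}\setminus B_k$.

A cycle of length $m$ begins with a step from the kernel $\pi$. Number the resulting state 1. At time $k$ of the cycle, the chain regenerates exactly when $x_k\in B_k$, and $\nu_k$ is uniform on $B_k$. For $k=1,\dots,m$, choose $Q$ as follows.

- If $k$ is a regeneration time, $Q$ sends each point of $B_k$ to a uniform point of $B_k$.
- Otherwise, $Q$ sends each point of $B_k'$ to a uniform point of $B_k$, and conversely.

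All other points stay fixed. Both kernels are reversible. On $B_{k+1}$, each $P(x,\cdot)$ is a multiple of $\pi$. Hence (1) holds with $h(x)=P(x,B_{k+1})$ and produces the stated regenerations.

Without a reset, $x_{k+1}\in B_k$ if and only if $x_k\in B_{k-1}$. So $y_k=\Pr(x_{k+1}\in B_k)$ satisfies
$$y_0=1,\qquad y_k=a2^{-k}+(1-a)y_{k-1}. \tag{6}$$
The solution is $y_m=\Phi(2^{-m})$. Concatenate cycles so that every length occurs infinitely often.

**Example 2 (class C3).** Let $a$ be small, $\varepsilon=(a^2/2)^{1/3}$ and $K=\lceil2\varepsilon/a\rceil$. The state $b$ has mass $\varepsilon$, and each of $o,c_0,\dots,c_{K-1}$ has mass $\rho=(1-\varepsilon)/(K+1)$.

In the first step of a tour, $Q$ moves $o$ to $b$ with probability $\varepsilon/\rho$, moves $b$ to $o$, and otherwise stays. In any later step $i$, it transposes $o$ and $c_{i\bmod K}$.

Follow the chain after a reset and suppress further resets. If it is at one of the states $c_k$, it reaches $o$ after a time uniform on $\{1,\dots,K\}$. From $o$ it reaches $b$ after a geometric time with mean $\rho/\varepsilon$, and it then stays at $b$. The last reset falls at any given time after time 1 with probability at most $a$. Therefore
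$$\limsup_n\big(\pi(b)+\Pr(x_n\ne b)\big)\le\varepsilon+a\Big(\frac{K+1}2+\frac\rho\varepsilon\Big)=(3+o(1))\,\varepsilon .$$

**Repeating a window.** The remaining examples have one kernel per tour. They use a base kernel, except for tours that start in a finite window before time $n$. We calculate as if, just before the window, the state had law $\pi$ and the base kernel were in force.

This suffices. Repeat the window, with gaps tending to infinity in which all new tours use the base kernel. A tour ends within any two steps with probability at least $a\pi(h)$, and only finitely many pairs $(P,h)$ are used. So the base kernel is in force by the middle of a gap with probability tending to 1. By (2), the law at the end of the gap tends to $\pi$ in total variation. On a finite space the calculated errors are therefore approached in both norms.

**Example 3 (class C5, relative error).** Fix $m$ and small $\rho,\eta>0$. The state $o$ has mass $\rho$, the states $l_1,\dots,l_m$ have masses $\rho\eta,\dots,\rho\eta^m$, and a state $c$ has the remaining mass, at least $1/2$. Put $b=l_m$.

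The base $Q$ moves $o$ to $c$, moves $c$ to $o$ with probability $\rho/\pi(c)$, and otherwise stays.

A tour starting at time $n-k$, $1\le k\le m$, uses a walk on the path $o,l_{m-k+1},\dots,l_m$. Each state $l_j$ on the path moves one place towards $o$ with probability $1-\eta$. The reverse moves are fixed by detailed balance and have probability at most $\eta$. Otherwise the walk stays, as do all states off the path. By detailed balance, this $Q$ goes straight from $o$ to $b$ in $k$ steps with probability $(1-\eta)^k\pi(b)/\rho$.

Under the base kernel, each step enters $o$ with probability at most $2\rho$. Time reversal gives two estimates.

- The chain avoids $o$ at times $n-m,\dots,n-1$ and has $x_n=b$ with probability at least $(1-2m\rho)\pi(b)$.
- For $1\le j\le m$, its first visit to $o$ in the window is at time $n-j$ with probability at least $(1-2m\rho)\rho$.

In the second case it can wait at $o$ for $j-k$ steps and then go straight to $b$, for any $k=1,\dots,j$. These paths are disjoint, so
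$$\frac{p_n(b)}{\pi(b)}\ge(1-2m\rho)\Big(1+\sum_{j=1}^mj(1-a)^j(1-\eta)^j\Big).$$
Let $\rho,\eta\to0$ and then $m\to\infty$. This gives $R_5(a)\ge(1-a)/a^2$.

**Example 4 (class C4).** Let $a$ be small, $M=\lceil(a\Lambda^2)^{-1/3}\rceil$, $K=\lceil M\Lambda\rceil$ and $W=2K+1$. The state $o$ has mass $\rho=1/(K+1)$. The other states form $K$ groups of $M$ states, each state having mass $\rho/M$. Let $b$ be one of them.

The base $Q$ moves cyclically through $o$ and the $K$ groups, choosing a uniform state in each group.

For a tour starting at time $n-k$, $1\le k\le W$, choose a list of $k$ distinct states other than $o$, ending in $b$. This is possible since $W\le KM$. Its $Q$ moves $o$ to the start of the list with probability $1/M$, advances deterministically along the list, and moves $b$ to $o$. Otherwise it stays. This preserves $\pi$.

Without resets, the chain visits $o$ in the window while at least $K$ steps remain. In each following step it has chance $1/M$ to enter a list that delivers it to $b$ at time $n$. Thus
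$$\pi(b)+\Pr(x_n\ne b)\le\frac1{MK}+a(W+1)+(1-1/M)^K=O(a^{2/3}\Lambda^{1/3}).$$

**Example 5 (class C5, overlap).** Take two states, with $\pi(o)=\rho=\sqrt{a\Lambda}$. The base kernel is $\pi$. Tours starting in the last $W=\lceil\Lambda/\rho\rceil$ times before $n$ use $a\pi+(1-a)I$. These are the independence samplers that propose $o$ with probabilities $\rho$ and $a\rho$. Once the chain reaches $o$ in the window, only a reset can move it. Hence
$$\pi(o)+\Pr(x_n\ne o)\le\rho+(1-\rho)^W+aW=O(\sqrt{a\Lambda}).$$

## 9. Proof of Theorems

Fix $n$ and a set $A$, and write
$$\varepsilon=\pi(A),\qquad \delta=\Pr(x_n\notin A).$$
The overlap $1-\|p_n-\pi\|_{T.V.}$ is the minimum of $\varepsilon+\delta$ over $A$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Terms $o(1)$ refer to $a\to0$ and are uniform over the chains considered.

**Reduction to deterministic plans.** Given a regeneration at $t$, the state $x_t$ is independent of the plan. The law of the tour starting at $t$ is therefore determined by the conditional law of its plan. These tour laws determine the regeneration probabilities recursively. They then determine $p_n$, by splitting at the last regeneration.

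So $p_n$ is unchanged if one plan for each $t$ is drawn in advance, independently, from its conditional law. Conditioning on these plans writes $p_n$ as a mixture of laws of chains in the same class. In Theorems 1–3 it is thus enough to bound $p_n(A)$ when *the plan is a deterministic function of the regeneration time*.

**The last reset.** Count time 1 as a reset, and let $n-J_n$ be the last time up to $n$ whose state came from a reset. Then $J_n$ has the law of $\min\{J,n-1\}$, where $\Pr(J=j)=a(1-a)^j$ for $j\ge0$.

Let $\Pr_j$ denote probability given $J_n=j$ and everything before time $s=n-j$. Under $\Pr_j$, the state $x_s$ has law $\pi$, and the next $j$ steps use the kernels $Q$.

### Proof of Theorem 1

The lower bound in (3) follows from (2).

Under $\Pr_j$, the kernels used are determined by which of the times $s,\dots,n-1$ are regenerations. Fix one of these $2^j$ patterns. The probability of this pattern together with $x_n\in A$ is an integral of $\pi$, a fixed sequence of kernels $Q$, and probabilities of regenerating or not regenerating. Replacing the last factors by 1 bounds the integral by $\pi Q_s\cdots Q_{n-1}(A)=\varepsilon$. Hence
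$$\Pr\nolimits_j(x_n\in A)\le\min\{1,2^j\varepsilon\}.$$
Averaging proves (3), and Example 1 gives equality.

As $m\to\infty$, $2^m\Phi(2^{-m})$ increases to $E2^J$, which bounds $\Phi(s)/s$. This is $a/(2a-1)$ for $a>1/2$ and is infinite otherwise. The relative error from below is at most $1-a$, so the formula for $R_1$ follows.

The function $\Phi$ is linear between consecutive points $2^{-m}$, and it tends to 0 at 0. So the largest value of $\Phi(s)-s$ is the largest of the numbers $d_m=\Phi(2^{-m})-2^{-m}$. By (6),
$$d_0=0,\qquad d_m=(1-a)(d_{m-1}+2^{-m}).$$
This gives the stated sum. For $a\ge1/2$, induction gives $d_m\le d_1=(1-a)/2$.

Finally,
$$1-d_m=2^{-m}+\sum_{j<m}a(1-a)^j(1-2^{j-m}).$$
At $m=\lceil\log_2(1/a)\rceil$ this is at most $a(m+1)$. Put $m_0=\lfloor\log_2(1/a)-\log_2\log_2(1/a)\rfloor$. For $m\le m_0$ the first term is at least $a\log_2(1/a)$. For $m\ge m_0$ the sum is at least $a(1-a)^{m_0}(m_0-1)$. This proves the asymptotic formula. □

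### Proof of Theorem 2

Examples 2 and 3 give the required bounds in one direction, since the classes are nested. We prove the others.

*Class C2.* Let $\rho$ be the largest number with $\rho\nu\le\pi$, and put $z=1/(1-a)$. Integrating (1) against $\pi$ gives $\pi(h_i)\le\rho$. Given that it is not a reset, a step from $x$ regenerates into $dy$ with probability at most $z\,h_i(x)\nu(dy)$.

Work under $\Pr_j$. One of two plans is in force at time $s$, according to whether $s$ is a regeneration time. So the law of $x_i$, restricted to paths with no regeneration in $(s,i-1]$, is at most $2\pi$. The first regeneration after $s$ therefore falls at any given time with probability at most $2z\rho$. For $s<t\le n$ it follows that
$$E_j\,h_{t-1}(x_{t-1})\le2\rho+2z\rho(t-1-s)\le2z\rho(t-s).$$
Thus the law of $x_t$, restricted to a regeneration at $t$, is at most $2z^2\rho(t-s)\nu\le2z^2(t-s)\pi$. Splitting at the last regeneration in $(s,n-1]$, if there is one, gives
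$$\Pr\nolimits_j(x_n\in A)\le\big(2+z^2j(j-1)\big)\varepsilon. \tag{7}$$
Since $EJ(J-1)=2(1-a)^2/a^2$, we obtain $R_2\le1+2/a^2\le3/a^2$.

If $a\le1/2$ and $\varepsilon\le a^{2/3}/12$, the right side of (7) is at most $1/2$ for $j\le a^{-1/3}$. Then $\delta\ge\frac12\Pr(J\le a^{-1/3})$. For every $A$ we therefore have
$$\varepsilon+\delta\ge c\,a^{2/3}. \tag{8}$$

*Class C3, relative error.* Now $\rho=\pi(o)$. Any kernel that preserves $\pi$, and hence any product of such kernels, moves $o$ into $A$ with probability at most $\varepsilon/\rho$.

Under $\Pr_j$, let $s+T$ be the first visit to $o$ at or after time $s$. One plan is followed until then. So $\Pr_j(T=l)\le\rho$ for $0\le l\le j$, and
$$\Pr\nolimits_j(T\ge j,\ x_n\in A)\le\varepsilon. \tag{9}$$
In particular $\Pr_j(x_{s+l}=o)\le(l+1)\rho$. Splitting at the last visit to $o$ in $[s,n-1]$ gives
$$\Pr\nolimits_j(x_n\in A)\le\varepsilon+\sum_{l=0}^{j-1}(l+1)\rho\,\frac\varepsilon\rho=\Big(1+\frac{j(j+1)}2\Big)\varepsilon .$$
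Since $EJ(J+1)/2=(1-a)/a^2$, this proves $R_3\le(1-a)/a^2$.

*Class C3, overlap.* By (3) we may assume $\varepsilon>0$. Let $v_k$ be the probability of $x_n\notin A$ given $x_{n-k}=o$, and put $\beta=\max\{0,1-\varepsilon/\rho\}$. The tour starting at $n-k$ is still running and in $A$ at time $n$ with probability at most $\varepsilon/\rho$. Hence $v_k\ge\beta\min\{1,v_0,\dots,v_{k-1}\}$, so
$$v_k\ge\beta^{k+1}. \tag{10}$$
The same proof applies under $\Pr_j$ for $k\le j$.

Let $X=\lfloor U/\rho\rfloor$ with $U$ uniform on $(0,1)$. Let $Y\ge0$ be an independent integer variable with $\Pr(Y>k)=\beta^{k+1}$. We have $\Pr_j(T\le l)\le\Pr(X\le l)$ for $l\le j$. So (9) and (10) give
$$\Pr\nolimits_j(x_n\notin A)\ge\Pr(X+Y>j)-\varepsilon .$$
Sum over $j<K=\lceil a^{-1/2}\rceil$. For $n>K+1$,
$$\delta\ge a(1-a)^K\,E\min\{X+Y,K\}-aK\varepsilon. \tag{11}$$

Assume $\varepsilon+\delta\le3a^{2/3}$, since otherwise there is nothing to prove. The expectation in (11) is then $O(a^{-1/3})$. Also
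$$E\min\{X,K\}\ge c\min\{1/\rho,K\}-1,\qquad E\min\{Y,K\}\ge c\min\{\rho/\varepsilon,K\}-1 .$$
So both $1/\rho$ and $\rho/\varepsilon$ are $O(a^{-1/3})$, and the truncation at $K$ changes the expectation by $o(1)$. Using $EX\ge1/(2\rho)-1$ and $EY\ge\rho/\varepsilon-1$, we get
$$\varepsilon+\delta\ge(1-o(1))\Big(\varepsilon+\frac a{2\rho}+\frac{a\rho}\varepsilon\Big)-O(a).$$
The three terms in brackets have product $a^2/2$, so their sum is at least $3(a^2/2)^{1/3}$. □

### Proof of Theorem 3

Examples 4 and 5 give the upper bounds. For the lower bounds, we show that a chain which is in $A$ with high probability must spend a long final window under kernels that recover slowly from a reset.

**Common estimates.** Put $\omega=\varepsilon+\delta$ and $N=\lceil a^{-2}\rceil$, and let $n>N+1$. We may assume $\omega\le\sqrt{a\Lambda}$.

By (9), $\Pr_j(x_n\in A)\le\varepsilon+j\rho$. Hence $\delta\ge\frac12\Pr(J\le1/(4\rho))$. Since $\delta=o(1)$, this implies
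$$\rho\ge c\,a/\omega. \tag{12}$$
Every step enters $o$ with probability at least $a\rho$. So the chain visits $o$ in any given $N/2$ consecutive steps with probability $1-o(1)$.

For a kernel $P$, let $\tau$ be the return time to $o$ from $o$, and put $G(l)=\Pr(\tau>l)$. We use the identity behind Kac's (1947) formula: *the stationary $P$-chain, started at time 0, first visits $o$ at time $l$ with probability $\rho G(l)$.* By stationarity, both quantities equal the probability of avoiding $o$ at $l$ consecutive times minus that of avoiding it at $l+1$ consecutive times.

For $0\le k\le N$, let $u_k=\Pr(x_{n-k}=o)$, and let $G_k$ belong to the kernel of a tour starting at $n-k$. Write
$$G_k(k)=s_k+f_k,$$
where $s_k$ and $f_k$ are the probabilities that this tour is still running at time $n$ and is then inside or outside $A$, respectively. We have
$$s_k\le\varepsilon/\rho,\qquad \sum_{k\le N}u_kf_k\le\delta. \tag{13}$$

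Let $W\le1/(2a)$ be a positive integer, to be chosen below. Call a kernel *fast* if its stationary $Q$-chain visits $o$ during $W$ consecutive times with probability at least $1/2$, and *slow* otherwise. Call $k$ fast if the kernel of a tour starting at $n-k$ is fast.

Suppose that $P_{n-j}$ is slow, where $1\le j\le W$. The last reset is at time $n-j+1$ with conditional probability at least $a/2$. In that case, the chain avoids $o$ and ends outside $A$ with probability at least $1/2-\varepsilon\ge1/4$. These events are disjoint for different $j$, so
$$\delta\ge\frac a8\sum_{j=1}^W\Pr(P_{n-j}\text{ is slow}). \tag{14}$$

For a fast kernel, Kac's identity and $(1-a)^W\ge1/2$ give
$$E\min\{\tau,W\}=\sum_{l<W}G(l)\ge\frac1{4\rho}. \tag{15}$$
The sum of $\min\{\tau,W\}$ over the tours that start in an interval of $W$ times is at most $2W$. So the sum of $u_k$ over the fast $k$ in such an interval is at most $8\rho W$. Covering by intervals gives, for $W\le L\le N$,
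$$\sum_{k\le L,\ k\text{ fast}}u_k\le C\rho L,\qquad \sum_{W/2\le k\le N,\ k\text{ fast}}\frac{u_k}k\le C\rho\Lambda. \tag{16}$$

**Class C4.** We may assume $\omega\le a^{2/3}\Lambda^{1/3}$. By (8), $\omega=a^{2/3+o(1)}$. By (12), $\varepsilon/\rho\le C\omega^2/a=o(1)$. Choose
$$W=\lceil c_1a\Lambda/\omega^2\rceil=a^{-1/3+o(1)},$$
with the absolute constant $c_1$ so small that $\beta^{W+1}\ge a^{1/5}$.

Apply (10) at the first visit to $o$ in $[n-W,n]$. It shows that such a visit has probability at most $\delta a^{-1/5}=o(1)$. Consequently
$$\sum_{W<k\le N}u_ks_k=1-o(1). \tag{17}$$
We claim that the fast $k$ contribute $o(1)$ to (17). Put $K=\lceil a^{-1/2}\rceil$ and divide them into three groups.

(a) *$k\le2K$.* By (13) and (16), the contribution is at most $C\varepsilon K=o(1)$.

(b) *$k>2K$ and $s_k\le1/(\rho k\Lambda^2)$.* By (16), the contribution is at most $C/\Lambda$.

(c) *$k>2K$ and $s_k>1/(\rho k\Lambda^2)$.* The stationary chain with this kernel avoids $o$ at $K$ consecutive times with probability
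$$\rho\sum_{l\ge K}G_k(l)\ge\rho(k-K)s_k\ge\frac1{2\Lambda^2}.$$
Over these times it can be coupled to its $Q$-chain except with probability $aK$. So, for each $j<K$, the stationary $Q$-chain avoids $o$ up to time $j$ and is then outside $A$ with probability at least
$$\frac1{2\Lambda^2}-aK-\varepsilon\ge\frac1{4\Lambda^2}.$$
Splitting the tour at its last reset gives
$$f_k\ge\sum_{j<K}G_k(k-j-1)\,\frac{a(1-a)^j}{4\Lambda^2}\ge\frac{aK}{8\Lambda^2}\,s_k .$$
By (13), this group contributes at most $8\Lambda^2\delta/(aK)=o(1)$.

This proves the claim. With probability $1-o(1)$, a single slow tour therefore covers all of $[n-W,n]$. Now (14) gives
$$\omega\ge caW\ge ca^2\Lambda/\omega^2,$$
that is, $\omega\ge ca^{2/3}\Lambda^{1/3}$.

**Class C5.** We need two consequences of reversibility. They rest on the standard spectral description of return times; see Aldous and Fill (2002).

Let $S$ be the restriction of $P$ to $\Omega\setminus\{o\}$. It is a self-adjoint contraction on $L^2(\Omega\setminus\{o\},\pi)$. Put $h=(I-S)1$. Detailed balance gives $P(o,dy)=h(y)\pi(dy)/\rho$ off $o$. For $k\ge1$, the law of the tour after $k$ steps, restricted to $\tau>k$, thus has density $S^{k-1}h/\rho$. Moreover
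$$\Pr(\tau=2k)=\|S^{k-1}h\|^2/\rho$$
is nonincreasing in $k$. At least $k/2$ even numbers lie in $(k,2k]$, so $\Pr(\tau=2k)\le2G(k)/k$. The Cauchy–Schwarz inequality now gives
$$s_k^2\le\frac{2\varepsilon}{\rho k}(s_k+f_k).$$
Treating $s_k\le f_k$ and $s_k>f_k$ separately, we obtain the first consequence:
$$s_k\le f_k+\frac{4\varepsilon}{\rho k}. \tag{18}$$

By the spectral theorem,
$$G(l+1)=\langle(I-S)1,S^l1\rangle/\rho=\int\lambda^l\,d\mu(\lambda)$$
for a positive measure $\mu$ on $[-1,1]$ of mass at most 1. Even powers of $\lambda$ are nondecreasing functions of $|\lambda|$, so they are positively correlated. Hence $G(e+e'+1)\ge G(e+1)G(e'+1)$ for even $e,e'\ge0$. For $l\ge1$, choose even $e\in\{l-2,l-1\}$ and $e'\in\{w+1,w+2\}$. Since $G$ is nonincreasing, this gives the second consequence, which is trivial for $l=0$:
$$G(l+w)\ge G(l)\,G(w+3)\qquad(l,w\ge0). \tag{19}$$

*Step 1: $\varepsilon>\rho/100$.* Suppose not. Then $o\notin A$, so $v_0=1$. Put $m_k=\min\{1/2,v_0,\dots,v_k\}$. By (18),
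$$v_k\ge f_k+(1-f_k-s_k)m_{k-1}\ge(1+f_k-s_k)m_{k-1}\ge\Big(1-\frac1{25k}\Big)m_{k-1}.$$
So $m_N\ge cN^{-1/25}\ge ca^{1/10}$. The chain visits $o$ in $[n-N,n]$ with probability $1-o(1)$. Hence $\delta\ge ca^{1/10}$, which contradicts $\omega\le\sqrt{a\Lambda}$.

Together with (12), Step 1 shows that $\rho=a^{1/2+o(1)}$. Choose $W=2\lceil c_2\Lambda/\rho\rceil$, with the absolute constant $c_2$ so small that $32\rho W\le\Lambda/10$.

*Step 2: every fast kernel has $G(W+3)\ge a^{1/10}$.* There is an $l$ with $6\le l<W$ and $G(l)\ge e^{-8\rho l}$. Otherwise the sum in (15) would be at most $6+1/(8\rho)<1/(4\rho)$.

Put $w=l-3\ge l/2$. By (19), $G(iw)\ge G(l)^i$ for all $i$. Taking $i=\lceil(W+3)/w\rceil$ gives
$$G(W+3)\ge e^{-8\rho(2W+6+l)}\ge e^{-32\rho W}\ge a^{1/10}.$$

*Step 3.* Let $W/2\le j\le W$. For fast $k\ge j$, Step 2 and (19) give $G_k(k-j)\le a^{-1/10}G_k(k)$. The tour in progress at time $n-j$ started before $n-N$ with probability $o(1)$. Using (18), (13) and (16),
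$$\begin{aligned}\Pr(P_{n-j}\text{ is fast})&\le o(1)+\sum_{j\le k\le N,\ k\text{ fast}}u_kG_k(k-j)\\&\le o(1)+a^{-1/10}\sum_{j\le k\le N,\ k\text{ fast}}u_k\Big(2f_k+\frac{4\varepsilon}{\rho k}\Big)\\&\le o(1)+a^{-1/10}(2\delta+C\varepsilon\Lambda)=o(1).\end{aligned}$$
By (14) and Step 1,
$$\delta\ge caW\ge ca\Lambda/\rho\ge ca\Lambda/\varepsilon .$$
Therefore $\varepsilon+\delta\ge c\sqrt{a\Lambda}$. □

### Proof of Theorem 4

Let $I_t$ indicate a regeneration at time $t$. The kernels $P_t$ and $P_{t-1}$ can differ only if $I_t=1$. In that case $x_t$ has law $\nu$ and is independent of both. Telescoping the measures $E\,P_t^{\,n-t}(x_t,\cdot)$ gives
$$p_n-E\,P_m^{\,n-m}(x_m,\cdot)=\sum_{t=m+1}^nE\big[I_t\,\nu\big(P_t^{\,n-t}-P_{t-1}^{\,n-t}\big)\big]. \tag{20}$$
In case (i) the right side vanishes, and $m=1$ gives $p_n=\pi$.

In case (ii), choose members $(P,h)$ and $(\tilde P,\tilde h)$ that violate the condition. Let $j$ be the smallest integer with $\nu P^j\ne\nu\tilde P^j$. Use $P$ as the base kernel and $\tilde P$ for tours starting in $[n-j,n]$. Apply (20) with $m=n-j-1$, when $x_m$ has law $\pi$ and $P$ is in force. By the minimality of $j$, only the first term remains:
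$$p_n-\pi=\pi(h)\,\nu(\tilde P^j-P^j)\ne0 .$$
Repeat the window as in Section 8. □

### Proof of Theorem 5

We use the Poisson equation, as in Andrieu and Moulines (2006). Put
$$g=1_A-\pi(A),\qquad \hat g_P=\sum_{j\ge0}P^jg,\qquad w_P=\hat g_P-D_P(A).$$
The function $P^jg$ has $\pi$-mean zero and oscillation at most $(1-a)^j$. Hence
$$w_P-Pw_P=g,\qquad \nu(w_P)=0,\qquad |w_P|\le1/a .$$
The kernel changes only when the new state has law $\nu$ independently of the old and new kernels. So $Ew_{P_{i+1}}(x_{i+1})=Ew_{P_i}(x_{i+1})$, and
$$p_i(A)-\pi(A)=Ew_{P_i}(x_i)-Ew_{P_{i+1}}(x_{i+1}).$$
Summing proves (4). Since $x_1$ has law $\pi$, it also gives
$$\sum_{i<n}\big(p_i(A)-\pi(A)\big)=ED_{P_n}(A)-D_{P_1}(A)-E\hat g_{P_n}(x_n).$$

The map $P\mapsto\hat g_P$ is a uniform limit of Lipschitz maps, so it is uniformly continuous. In particular $ED_{P_n}(A)\to ED_{P_\infty}(A)$.

For the last term we use the freezing argument of Roberts and Rosenthal (2007). For fixed $L$, replacing $P_{n-L+1},\dots,P_n$ by $P_{n-L}$ changes the expectation by an amount that tends to zero as $n\to\infty$. After the replacement, its absolute value is at most $(1-a)^L/a$. Letting $L\to\infty$ proves (5). □
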